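# Can Negative Samples Trap Contrastive Learning in a Bad Local Minimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Dikkala and Kamath (2022) showed that, for balanced and disjoint latent classes, the global minimizer of the contrastive loss does not depend on the number $k$ of negative samples. Their result needs about as many dimensions as classes, and it leaves open whether negatives hurt by making the optimum harder to reach. We prove that, for every $k$ and every number of classes, *every local minimum* maps each class to one point and has nearly the best downstream loss of any representation. The dimension required depends only on the temperature. For arbitrary data, we prove that every local minimum in dimension $d$ at inverse temperature $\beta$ is within $O(\beta^2/d)$ of the best contrastive loss in any dimension. This rate is tight for each $k$. A perturbed stochastic gradient method attains it with a number of examples that does not depend on $k$.

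## 1 Introduction

Noise contrastive estimation (NCE) trains a representation $f:\mathcal X\to\mathbb S^{d-1}$ on tuples $(x,y_0,y_1,\dots,y_k)$. Here $y_0$ is a positive sample for the anchor $x$, and the other $y_j$ are negative samples. The standard objective is
$$L(f)=\mathbb E\log\Big(1+\sum_{j=1}^k e^{\beta f(x)\cdot(f(y_j)-f(y_0))}\Big).$$

The bounds of Saunshi et al. (2019) and Ash et al. (2022) suggest a trade-off in $k$. Few negatives fail to cover the latent classes, and many negatives collide with the class of the anchor. Awasthi et al. (2022) showed that the global minimizer escapes this trade-off. With $C$ disjoint, equally likely classes and $d\ge C-1$, the minimizers are exactly the maps that almost surely send the classes to the vertices of a regular simplex (a *Simplex ETF*).

The loss is not convex, however, and $d$ is often much smaller than $C$. The first explanation Awasthi et al. offer for the harm seen in experiments is that optimization may get harder as $k$ grows. This leads to our question:

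> *Can the number of negatives hurt the representations at which local search stops?*

**Our Contributions.**

- In Section 3.1 we answer the question under the assumptions of Awasthi et al. Once $d$ exceeds a polynomial in $\beta$, every local minimum is constant on each class, and its downstream loss is within a factor $1+O(\sqrt{\beta^3/d})$ of the best possible. This holds for all $k$ and $C$. If also $d\ge C$, every local minimum is a Simplex ETF. Section 3.2 treats unequal class probabilities at low temperature.
- In Section 3.3 we drop all assumptions on the data. For $d\ge\beta^2$, the worst-case excess loss of a local minimum is $\Theta(\beta^2/d)$, for each $k$.
- In Section 4 we derive guarantees for gradient flow, and for stochastic gradient descent on finitely many examples.

## 2 Contrastive Learning and Local Optimality

Throughout, $\beta\ge1$, $k\ge1$ and $d,C\ge2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. $K$ is a sufficiently large absolute constant, and the hidden constants do not depend on it. We write $N(v)=v/|v|$.

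**Latent classes.** Each class $c$ has a probability $\rho_c>0$ and a distribution $\mathcal D_c$ on $\mathcal X$. Draw $c,c_1,\dots,c_k$ independently from $\rho$ and set $c_0=c$. Then draw $x\sim\mathcal D_c$ and $y_i\sim\mathcal D_{c_i}$ independently. Let $\Lambda=\rho_{\max}/\rho_{\min}$.

**Assumption 2.1 (Non-overlap).** The $\mathcal D_c$ have disjoint supports. We write $c(x)$ for the class of $x$.

We call $f$ *collapsed* if $f(x)=u_{c(x)}$ almost surely, for some unit vectors $u_c$.

**Downstream task.** The supervised loss is
$$L_{\rm sup}(f)=\inf_{|\omega_c|\le1}\ \mathbb E\log\Big(1+\sum_{c'\ne c}e^{\beta f(x)\cdot(\omega_{c'}-\omega_c)}\Big).$$
For uniform $\rho$, every representation in every dimension satisfies
$$L_{\rm sup}(f)\ \ge\ L^\star_{\rm sup}:=\log\big(1+(C-1)e^{-\beta C/(C-1)}\big).$$
This follows from Jensen's inequality, because the average margin is $\frac{C}{C-1}\mathbb E f(x)\cdot(\omega_c-\bar\omega)\le\frac C{C-1}$. A Simplex ETF attains equality.

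**Definition 2.2.** A representation $f$ is *second-order critical* if, for every bounded measurable $V:\mathcal X\to\mathbb R^d$, the function $t\mapsto L(N(f+tV))$ has zero first derivative and nonnegative second derivative at $0$.

Every local minimum is second-order critical.

### 2.1 Related Work

Nozawa and Sato (2021) and Bao et al. (2022) bound the supervised loss of a representation in terms of its NCE loss. Nguyen et al. (2026) describe the global minimizers for imbalanced classes when $d\ge C-1$. These results do not say which losses local search reaches.

The closest landscape result is due to Behnia and Thrampoulidis (2024). They study the full-batch supervised contrastive loss, with the sphere relaxed to a ball. They prove that local minima are collapsed, and are global when $d>C$, under a temperature condition that reads roughly $\beta<\frac12\log C$ for balanced data. They conjecture that this condition can be relaxed. For cross-entropy with a trained classifier, Zhu et al. (2021) and Yaras et al. (2022) prove benign landscapes when the dimension exceeds the number of classes.

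Testing a Hessian on a random projection of a competitor is the method of Mei et al. (2017), following Montanari (2016), for semidefinite programs with linear objectives. The upper bound in Theorem 3.3 adapts it to the NCE loss. The step from rank deficiency to optimality is standard (Journée et al., 2010). Section 4 uses saddle-escape ideas of Jin et al. (2017) and Criscitiello and Boumal (2019). Our main new ingredient is the treatment of collisions in Lemma A.4.

## 3 Structural Results

### 3.1 Uniform latent classes

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $\rho$ is uniform and $d\ge K\beta^6$. For all $k$ and $C$, every second-order critical $f$ is collapsed and satisfies*
$$L^\star_{\rm sup}\ \le\ L_{\rm sup}(f)\ \le\ \Big(1+O\big(\sqrt{\beta^3/d}\,\big)\Big)L^\star_{\rm sup}.$$
*If also $d\ge C$, then $f$ is almost surely a Simplex ETF.*

So any two local minima, trained with any two values of $k$, have nearly equal downstream loss. For example, take $\beta=2\log(2C)$. Then $L_{\rm sup}(f)<(\log 2)/C$, so a linear classifier makes no errors. One negative sample and $O(\log^6C)$ dimensions suffice for this.

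*Proof Sketch.* We perturb $f$ at random so that, on average, its Gram matrix moves toward that of a collapsed representation. The loss is convex in the Gram matrix, so this drift lowers it. The randomness raises it through the curvature of the softmax.

Collisions are the obstacle. The gain can be as small as the softmax weight on other classes, which may be exponentially small in $\beta$. Colliding negatives can carry almost all the weight, so even a curvature cost of order $1/d$ on them is too much.

We therefore move each class by an infinitesimal rigid motion of $\mathbb R^d$, and return to the sphere by an *oblique* projection, roughly along the class mean. The cost on collisions is then controlled by the variance of the class along its mean, which the loss itself penalizes.

What remains is to compare the softmax weight a class receives with the weight it sends. We do this by rotating the classes independently. The details are in Appendices A.1–A.4.

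### 3.2 Non-uniform latent classes

**Theorem 3.2.** *Suppose Assumption 2.1 holds, $\beta\ge K\log(1/\rho_{\min})$ and $d\ge K\Lambda\beta^5$. For all $k$, every second-order critical $f$ is collapsed, and*
$$u_c\cdot u_{c'}\le 6\log(1/\rho_{\min})/\beta\qquad(c\ne c').$$
*If also $d\ge C$, then $f$ minimizes $L$ over all representations in all dimensions.*

In particular, the classifier $\omega_c=u_c$ makes no errors and has margin at least $1-6/K$. The proof is in Appendix A.5.

### 3.3 Arbitrary data

Now let $(x,y_0,\dots,y_k)$ have any joint law. This covers overlapping classes, augmentations, dependent negatives, two modalities and empirical distributions. Put
$$\gamma=7\beta^2/(d-1).$$

**Theorem 3.3.** *(a) If $f:\mathcal X\to\mathbb S^{d-1}$ is second-order critical, then for every representation $g$ in any dimension,*
$$L(f)\le\mathbb E\log\Big(1+e^\gamma\sum_{j=1}^k e^{\beta g(x)\cdot(g(y_j)-g(y_0))}\Big)\le\min\{L(g)+\gamma,\ e^\gamma L(g)\}.$$

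*(b) For all $k,d,\beta$ there are a law with i.i.d. negatives and a representation $g$ such that every $f:\mathcal X\to\mathbb S^{d-1}$ has $L(f)-L(g)\gtrsim\min\{1,\beta^2/d\}$.*

Part (a) says that a local minimum is as good as any representation whose margins have been reduced by $O(\beta/d)$. The proof is in Appendix A.6.

## 4 Guarantees for Gradient Methods

**Corollary 4.1.** *Let $\mathcal X$ be finite. From almost every initialization, gradient flow for $L$ on $(\mathbb S^{d-1})^{\mathcal X}$ converges to a second-order critical point. Theorems 3.1, 3.2 and 3.3(a) therefore apply to its limit.*

*Proof.* The loss is analytic on a compact analytic manifold, so the flow converges by Łojasiewicz's theorem. Its time-one map is a diffeomorphism. For such a map, the points attracted to fixed points with an expanding direction form a null set (Lee et al., 2019). ∎

The theorems also apply to a network $f=N(Wh(x))$ on a finite set whose hidden features $h(x)$ are linearly independent. Every perturbation in Definition 2.2 is then obtained by moving $W$ along a line.

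For general $\mathcal X$, fix features $\Phi:\mathcal X\to\mathbb R^m$ with $|\Phi|\le1$. *Perturbed SGD* starts from any $f$ and repeats the following phase.

1. Draw $W\in\mathbb R^{d\times m}$ uniformly from a small sphere about $0$.
2. Run mini-batch SGD on $W\mapsto L(N(f+W\Phi))$ with fresh tuples, until $W$ leaves a small ball or a step limit is reached.
3. Replace $f$ by $N(f+W\Phi)$.

It outputs the representation at the start of a uniformly random phase. Define
$$\mathrm{OPT}_R=\inf\{L(g)+K(\beta+\gamma)\zeta\},$$
where the infimum is over representations $g$ in any dimension and matrices $B$ with $\|B\|_F\le R$ and $\zeta:=\sup_x|g(x)-B\Phi(x)|\le1$. For one-hot features and $R^2=|\mathcal X|$, this is the unrestricted optimum.

**Theorem 4.2.** *Let $R\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a choice of parameters, independent of $k$ and of the data, for which perturbed SGD uses $\mathrm{poly}(\beta,d,m,R,1/\varepsilon,1/\delta)$ tuples and, with probability at least $1-\delta$, outputs $f$ with*
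$$L(f)\le \mathrm{OPT}_R+\gamma+\varepsilon.$$

The proof is in Appendix B.

## 5 Comparison with Prior Work

**Comparing with results on global minimizers.** Theorem 3.1 extends the conclusion of Awasthi et al. for the logistic loss from global minimizers to all local minima. It also replaces $d\ge C-1$ by a condition that involves neither $C$ nor $k$. Unlike the result of Behnia and Thrampoulidis, it concerns the sphere itself and sampled negatives, and it includes the low temperatures at which collisions dominate the softmax.

**Comparing with empirical observations.** In the regime of Theorem 3.1, bad local minima cannot explain a substantial decline in downstream performance as $k$ grows. Theorems 3.3 and 4.2 show that, for any data, the worst-case excess contrastive loss does not grow with $k$ either, up to constants.

**Limitations.** We have not optimized $K$ or the power of $\beta$, and $K\beta^6$ exceeds the dimensions used in practice. The exact results concern unconstrained representations, so a restricted architecture may have other local minima. For arbitrary data we control the contrastive loss, which need not determine downstream accuracy. Finally, Theorem 3.3(b) measures the gap to the optimum over all dimensions. It does not exhibit a gap between local and global minima in the same dimension.

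## References

- Ash, Goel, Krishnamurthy, Misra (2022). Investigating the role of negatives in contrastive representation learning. AISTATS.
- Awasthi, Dikkala, Kamath (2022). Do more negative samples necessarily hurt in contrastive learning? ICML.
- Bao, Nagano, Nozawa (2022). On the surrogate gap between contrastive and supervised losses. ICML.
- Behnia, Thrampoulidis (2024). Supervised contrastive representation learning: landscape analysis with unconstrained features. arXiv:2402.18884.
- Criscitiello, Boumal (2019). Efficiently escaping saddle points on manifolds. NeurIPS.
- Jin, Ge, Netrapalli, Kakade, Jordan (2017). How to escape saddle points efficiently. ICML.
- Journée, Bach, Absil, Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. Math. Program.
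- Mei, Misiakiewicz, Montanari, Oliveira (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT.
- Montanari (2016). A Grothendieck-type inequality for local maxima. arXiv:1603.04064.
- Nguyen, Aeron, Brown, Ishwar (2026). Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
- Nozawa, Sato (2021). Understanding negative samples in instance discriminative self-supervised representation learning. NeurIPS.
- Saunshi, Plevrakis, Arora, Khodak, Khandeparkar (2019). A theoretical analysis of contrastive unsupervised representation learning. ICML.
- Yaras, Wang, Zhu, Balzano, Qu (2022). Neural collapse with normalized features. NeurIPS.
- Zhu, Ding, Zhou, Li, You, Sulam, Qu (2021). A geometric analysis of neural collapse with unconstrained features. NeurIPS.

## A Proofs of the Structural Results

### A.1 The second variation

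Write $f_x=f(x)$, $P_x=\mathrm{Id}-f_xf_x^\top$ and $Z_i=f_x\cdot f_{y_i}$. Let $p_i\propto e^{\beta Z_i}$ be the softmax on $\{0,\dots,k\}$. Sums over $j$ omit the index $0$.

For bounded random scores $Z'$, put $L[Z']=\mathbb E\log\sum_ie^{\beta(Z'_i-Z'_0)}$. Convexity gives
$$\beta\,\mathbb E\sum_jp_j\big[(Z'_j-Z'_0)-(Z_j-Z_0)\big]\le L[Z']-L(f).\tag{1}$$

A *test* is a pair $(\xi,\eta)$. The field $\xi$ is a finite Gaussian linear combination of bounded fields with $\xi_x\perp f_x$, independent of the data. The field $\eta$ is bounded and deterministic, with $2f_x\cdot\eta_x+\mathbb E_\xi|\xi_x|^2=0$. Define
$$T_i=\xi_x\cdot f_{y_i}+f_x\cdot\xi_{y_i},\qquad D_i=\eta_x\cdot f_{y_i}+f_x\cdot\eta_{y_i}+\mathbb E_\xi\,\xi_x\cdot\xi_{y_i},$$
$$\mathcal E=\beta\,\mathbb E\sum_jp_j(D_j-D_0)+\frac{\beta^2}2\,\mathbb E\sum_jp_j(T_j-T_0)^2.$$

**Lemma A.1.** *Along a random curve $f+t\xi+t^2\eta'+O(t^3)$ with $\mathbb E\eta'=\eta$, the expected $t^2$ coefficient of $L$ is at most $\mathcal E$. If $f$ is second-order critical, then $\mathcal E\ge0$ for every test.*

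*Proof.* The coefficient is $\beta\mathbb E\sum_jp_j(D_j-D_0)+\frac{\beta^2}2\mathbb E\,\mathrm{Var}_p(T)$, and $\mathrm{Var}_p(T)\le\sum_jp_j(T_j-T_0)^2$. Next,
$$N(f+tV)=f+tPV-t^2\big(\tfrac12|PV|^2f+(f\cdot V)PV\big)+O(t^3).\tag{2}$$
Taking $V=\xi$ proves $\mathcal E\ge0$ when $\eta$ is parallel to $f$. A tangential part of $\eta$ adds a first derivative of $L$, which vanishes. ∎

In Appendices A.2–A.5, $f$ is second-order critical and Assumption 2.1 holds.

### A.2 Rotations and class means

Let $I=\{i:c_i=c\}$, which contains $0$, and let $b=\beta/(d-1)$. Below, $A$ and $A_c$ are independent antisymmetric $d\times d$ matrices with independent standard Gaussian entries above the diagonal. Thus
$$\mathbb E(Au)(Av)^\top=(u\cdot v)\,\mathrm{Id}-vu^\top.$$

**Lemma A.2.** *For all weights $\theta_c\ge0$,*
$$\mathbb E\sum_{j\notin I}p_j(\theta_c+\theta_{c_j})(Z_j-b)\le0.$$

*Proof.* On class $c$, take $\xi=\sqrt{\theta_c/(d-1)}\,A_cf$ and $\eta=-\theta_cf/2$. For $i\in I$ we get $D_i=T_i=0$. For $j\notin I$ we get $D_j=-\frac12(\theta_c+\theta_{c_j})Z_j$ and $\mathbb E_\xi T_j^2\le(\theta_c+\theta_{c_j})/(d-1)$. Apply Lemma A.1. ∎

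Let $\mu_c=\mathbb E_{\mathcal D_c}f$, $m_c=|\mu_c|$ and $s_c=1-m_c^2$. Then $f$ is collapsed exactly when every $s_c$ is zero.

Let $\bar p$ and $\bar L$ be the softmax and the loss for the scores $\mu_c\cdot\mu_{c_i}$. Put
$$a_{cc'}=e^{\beta(\mu_c\cdot\mu_{c'}-m_c^2)},\qquad R_{cc'}=\rho_c\,\mathbb E\Big[\sum_{j:c_j=c'}\bar p_j\,\Big|\,c\Big].$$
Sums involving $R_{cc'}$ run over $c\ne c'$. Define $q_c$ by $\rho_cq_c=\sum_{c'}R_{cc'}$, and set
$$J=L(f)-\bar L,\qquad M_{\rm out}=\sum R_{cc'}s_c,\qquad M_{\rm in}=\sum R_{cc'}s_{c'},$$
$$\bar Q=\sum R_{cc'},\qquad Q=\mathbb E\sum_{j\notin I}p_j.$$
Every $R_{cc'}$ is positive, so $M_{\rm out}=0$ implies collapse.

**Lemma A.3.** *We have $J\ge0$. For random variables with $|h_j|\le B$,*
$$\mathbb E\sum_j|p_j-\bar p_j||h_j|\le2BJ+B^{-1}\,\mathbb E\sum_j\bar p_jh_j^2.\tag{3}$$
*If $0\le h_j\le B$, then*
$$\mathbb E\sum_jp_jh_j\le2\,\mathbb E\sum_j\bar p_jh_j+2BJ,\tag{4}$$
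*and the same holds with $p$ and $\bar p$ exchanged. Finally,*
$$\mathbb E\sum_{j\in I}\bar p_j(Z_j-Z_0)^2\le12J/\beta.\tag{5}$$

*Proof.* Given the classes, $\bar p$ is fixed and $Z_i$ has mean $\mu_c\cdot\mu_{c_i}$. Hence
$$J=\mathbb E\,\mathrm{KL}(\bar p\|p)\ge\mathbb E\sum_i\delta_i^2,\qquad\delta_i=|\sqrt{p_i}-\sqrt{\bar p_i}|.$$
Moreover,
$$|p_j-\bar p_j||h_j|\le B\delta_j^2+2\delta_j\sqrt{\bar p_j}|h_j|\le2B\delta_j^2+\bar p_jh_j^2/B.$$
This proves (3) and (4). The last calculation is symmetric in $p$ and $\bar p$.

For (5), suppose $|I|\ge2$. Since $\bar p$ is constant on $I$, the chain rule and concavity of $\log$ give
$$\frac{\mathrm{KL}(\bar p\|p)}{\bar p(I)}\ge\log\operatorname*{avg}_{i\in I}e^{\beta Z_i}-\beta\operatorname*{avg}_{i\in I}Z_i\ge\operatorname*{avg}_{i\ne i'\in I}\log\cosh\frac{\beta(Z_i-Z_{i'})}2.$$
Now use exchangeability within $I$ and $\log\cosh(\beta t)\ge\beta t^2/3$ for $|t|\le1$. ∎

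### A.3 Controlling collisions

**Lemma A.4.** *If $d\ge K\Lambda\beta^5$, then $J+M_{\rm out}\lesssim(\beta^4/d)\,M_{\rm in}$.*

*Proof.* **Classes with a small mean.** Let $\chi_c$ be the indicator of $m_c<1/(2\beta)$. For an anchor in such a class, $s_c\ge3/4$ and every $\bar p_j\ge e^{-1}/(k+1)$. So $q_c\gtrsim1-\rho_c\ge1/(1+\Lambda)$, and
$$\mathbb E\chi_c\lesssim\Lambda M_{\rm out}.\tag{6}$$

**The test.** Set $\nu_c=0$ if $\chi_c=1$, and $\nu_c=\mu_c/m_c^2$ otherwise. For $x$ in class $c$, define
$$w_x=f_x-\mu_c,\qquad\psi_x=1-\nu_c\cdot f_x,\qquad n_x=\nu_c+\psi_xf_x,\qquad\Pi_x=\mathrm{Id}-n_xf_x^\top.$$
Since $n_x\cdot f_x=1$, the map $\Pi_x$ is a projection onto $f_x^\perp$. The quantities $|\nu_c|$, $|\psi_x|$, $|n_x|$ and $\|\Pi_x\|$ are all $O(\beta)$. With independent standard Gaussian vectors $G_c$, take
$$V_x=(Aw_x+\sqrt{s_c}\,G_c)/\sqrt d,\qquad\xi_x=\Pi_xV_x.$$

Let $\Gamma_{xy}=w_x\cdot w_y+s_{c(x)}\mathbf 1\{c(x)=c(y)\}$ and $\sigma_x=\Gamma_{xx}$. Then $\sigma_x=2f_x\cdot w_x\le4$, and $\sigma_x$ has mean $2s_c$ on class $c$. We have $\mathbb EV_xV_y^\top=(\Gamma_{xy}\mathrm{Id}-w_yw_x^\top)/d$. Taking a trace gives
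$$\mathbb E_\xi\,\xi_x\cdot\xi_y=\Gamma_{xy}+\epsilon_{xy}/d,$$
$$\epsilon_{xy}=\Gamma_{xy}\big((f_x\cdot f_y)(n_x\cdot n_y)-2\big)-(\Pi_xw_y)\cdot(\Pi_yw_x).$$
So $\eta_x=-w_x-\epsilon_{xx}f_x/(2d)$ completes a test. Expanding $\mu_c\cdot\mu_{c_i}=(f_x-w_x)\cdot(f_{y_i}-w_{y_i})$, we obtain
$$D_i=Z'_i-Z_i+e_i/d,\qquad e_i=\epsilon_{xy_i}-\tfrac12Z_i(\epsilon_{xx}+\epsilon_{y_iy_i}),$$
where $Z'_i=1$ for $i\in I$ and $Z'_i=\mu_c\cdot\mu_{c_i}$ otherwise.

**The gain.** With $\bar q=\sum_{j\notin I}\bar p_j$,
$$\bar L-L[Z']=-\mathbb E\log\big(1-\bar q(1-e^{-\beta s_c})\big)\ge\tfrac12M_{\rm out}.$$
Lemma A.1 and (1) therefore give
$$J+\tfrac12M_{\rm out}\le\frac\beta d\,\mathbb E\sum_jp_j(e_j-e_0)+\frac{\beta^2}2\,\mathbb E\sum_jp_j(T_j-T_0)^2.\tag{7}$$

**Negatives from other classes.** We have $|w_x|^2\le\sigma_x$, $|\Gamma_{xy}|\le\sqrt{\sigma_x\sigma_y}$ and $\mathbb E(V_x\cdot u)^2\le\sigma_x|u|^2/d$. Hence, for all $i$,
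$$|e_i|\lesssim\beta^2(\sigma_x+\sigma_{y_i}),\qquad\mathbb E_\xi T_i^2\lesssim\beta^2(\sigma_x+\sigma_{y_i})/d.$$
By (4), the indices $j\notin I$ contribute $O(\beta^4/d)(J+M_{\rm out}+M_{\rm in})$ to (7).

**Collisions.** Write $\mu_c=m_c\hat\mu_c$ with $|\hat\mu_c|=1$, and put $t_y=\hat\mu_c\cdot f_y$. For independent $x,y,y'\sim\mathcal D_c$, let $\Delta_c=\mathbb E(f_x\cdot(f_y-f_{y'}))^2$. Jensen's inequality in $x$ gives $\Delta_c\ge2m_c^2\,\mathrm{Var}(t_y)$. If $\chi_c=0$ then $\psi_y=(m_c-t_y)/m_c$, and otherwise $\psi_y=1$. Thus, on class $c$,
$$\mathrm{Var}(t_y)\lesssim\beta^2\Delta_c+\chi_c,\qquad\mathbb E\psi_y^2\lesssim\beta^4\Delta_c+\chi_c.\tag{8}$$
Also, (5) says that $\mathbb E\sum_{j\in I}\bar p_j\Delta_c\le12J/\beta$.

Let $i\in I$ and $y=y_i$. Antisymmetry of $A$ gives $(V_x-V_y)\cdot(f_x-f_y)=0$. Also $1-n_x\cdot f_y=\psi_y-Z_i\psi_x$. Together these yield the key cancellation
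$$T_i=(\psi_y-Z_i\psi_x)\,V_x\cdot f_x+(\psi_x-Z_i\psi_y)\,V_y\cdot f_y.$$
So $\mathbb E_\xi T_i^2\lesssim(\psi_x^2+\psi_y^2)/d$. By (4), (5) and (8),
$$\mathbb E\sum_{j\in I}p_j(T_j-T_0)^2\lesssim(\beta^3J+\mathbb E\chi_c)/d.$$

For $i\in I$, the error $e_i$ is a fixed polynomial in $Z_i,t_x,t_{y_i},m_c\in[-1,1]$ and $|\nu_c|$. Its degree in $|\nu_c|$ is at most two. Therefore
$$|e_j-e_0|\lesssim\beta^2\big(|Z_j-Z_0|+|t_{y_j}-t_{y_0}|\big)\qquad(j\in I).$$
Exchangeability gives $\mathbb E\sum_{j\in I}\bar p_j(e_j-e_0)=0$. Apply (3) with $B$ a constant multiple of $\beta^2$, and then (5) and (8):
$$\Big|\mathbb E\sum_{j\in I}p_j(e_j-e_0)\Big|\lesssim\beta^3J+\beta^2\,\mathbb E\chi_c.$$

Substituting these bounds and (6) into (7),
$$J+M_{\rm out}\lesssim\frac{\beta^5}d(J+\Lambda M_{\rm out})+\frac{\beta^4}dM_{\rm in}.$$
For large $K$, the first term is absorbed into the left side. ∎

By (4), $M_{\rm in}\le\bar Q\le2Q+2J$. So the lemma also gives
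$$J+M_{\rm out}\lesssim(\beta^4/d)\,Q.\tag{9}$$

**Lemma A.5.** *If $f$ is collapsed and $d\ge C$, then $L(f)\le L(g)$ for every representation $g$.*

*Proof.* Modify $f$ on a null set so that $f_x=u_{c(x)}$. Stationarity in $u_c$ says that $\sum_{c'\ne c}(R_{cc'}+R_{c'c})u_{c'}$ is parallel to $u_c$. So the $u_c$ are linearly dependent, and some unit vector $v$ is orthogonal to all of them.

Take $\xi_x=(G\cdot g_x)v$ for a standard Gaussian vector $G$, and $\eta=-f/2$. Then $T_i=0$ and $D_i=g_x\cdot g_{y_i}-Z_i$. Apply Lemma A.1 and (1). ∎

### A.4 Proof of Theorem 3.1

Steps 1–3 prove
$$M_{\rm in}\lesssim\beta^2(J+M_{\rm out}).\tag{10}$$
With Lemma A.4 and $d\ge K\beta^6$, this forces $J=M_{\rm out}=0$, so $f$ is collapsed.

**Step 1: the class means are nearly centered.** Let $\bar z$ be the average of $\mu_c\cdot\mu_{c'}$ over $c\ne c'$. Define the strictly increasing function
$$F(z)=\mathbb E\log\big(|I|+(k+1-|I|)e^{\beta(z-1)}\big).$$
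Since $\rho$ is uniform, $c$ is independent of $I$. Jensen's inequality conditional on $I$ gives $L(f)\ge\bar L\ge F(\bar z)$. In the other direction, (1) gives
$$\frac{F(z)-L(f)}\beta\ge\mathbb E\sum_{j\in I}p_j(Z_0-Z_j)+\mathbb E\sum_{j\notin I}p_j\big(z-Z_j-(1-Z_0)\big).$$
The first term is $O(J)$ in absolute value, by exchangeability, (3) and (5). The second is at least $(z-b)Q-O(J+M_{\rm out})$, by Lemma A.2 and (4). Hence
$$\bar z\le b+O(J+M_{\rm out})/Q.$$
For $\bar\mu=\operatorname{avg}_c\mu_c$, it follows that
$$|\bar\mu|^2\le1/C+b+O(J+M_{\rm out})/Q.\tag{11}$$

**Step 2: few classes.** Call $(c,c')$ *ascending* if $s_{c'}>s_c$. The other pairs contribute at most $M_{\rm out}$ to $M_{\rm in}$. An ascending pair has $m_c>m_{c'}$, and so $a_{cc'}\le a_{c'c}$.

Let $U$ count the negatives in one given class, and let $U'$ count those in $n$ other given classes. Put
$$\varphi_n(a)=\mathbb E\frac{aU'}{1+U+aU'},$$
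which increases in $a$. For an ascending pair,
$$CR_{cc'}\le\varphi_1(a_{cc'})\le\varphi_1(a_{c'c})\le q_{c'}.$$
Summing gives $M_{\rm in}\le CM_{\rm out}$. This proves (10) when $C\le4\beta^2$.

**Step 3: many classes.** Let $C>4\beta^2$. By (9) and (11), $|\bar\mu|\le1/\beta$. So for each $c$, the average of $\mu_c\cdot\mu_{c''}$ over all $c''$ is at least $-1/\beta$. At least a $1/(3\beta)$ fraction of these inner products is then at least $-2/\beta$. Discarding $c$ itself leaves at least $n=\lceil C/(12\beta)\rceil$ such classes, which we call the *neighbors* of $c$.

Split $M_{\rm in}=M_{\rm lo}+M_{\rm hi}$, where the low pairs are those with $\mu_c\cdot\mu_{c'}<2/\beta$.

Consider a low ascending pair, and set $a=e^{-2-\beta m_c^2}$. Then $a_{cc'}\le e^4a$, while $a_{cc''}\ge a$ for every neighbor $c''$ of $c$. Let $U$ and $U_{c'}$ count the negatives in $c$ and $c'$. Let $U'$ count those in $c'$ and in $n-1$ further neighbors of $c$. The $\bar p$-weight on class $c'$ is at most $e^4aU_{c'}/(1+U+aU')$. By symmetry among these $n$ classes,
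$$CR_{cc'}\le\frac{e^4}n\varphi_n(a)\le\frac{e^4}n\varphi_n\big(e^{-2-\beta m_{c'}^2}\big)\le\frac{e^4}nq_{c'}.$$
The last inequality uses $n$ neighbors of $c'$. Summing gives $M_{\rm lo}\lesssim\beta M_{\rm out}$.

For the high pairs, use Lemma A.2 with $\theta_c=s_c$. Its summand $h_j=\mathbf 1\{j\notin I\}(s_c+s_{c_j})(Z_j-b)$ satisfies $h_j^2\le8(s_c+s_{c_j})$. Apply (3) with $B=16\beta$, and use $b\le1/(2\beta)$:
$$\sum R_{cc'}(s_c+s_{c'})(\mu_c\cdot\mu_{c'}-1/\beta)\le32\beta J.$$
Therefore $M_{\rm hi}/\beta\le2M_{\rm lo}+2M_{\rm out}+32\beta J$, and (10) follows.

**Step 4: the supervised loss.** If $d\ge C$, Lemma A.5 shows that $f$ is a global minimizer. By the theorem of Awasthi et al. quoted in Section 1, it is a Simplex ETF, and we are done.

Let $d<C$. Since $f$ is collapsed, $p=\bar p$, and (11) gives $|\bar\mu|^2\le2b$. Put
$$t_{cc'}=\beta(u_c\cdot u_{c'}-b),\quad a_*=e^{\beta(b-1)},\quad\lambda=(C-1)a_*,\quad r_c=\operatorname*{avg}_{c'\ne c}e^{t_{cc'}}.$$
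The bound on $\bar\mu$ gives $\operatorname{avg}_{c'\ne c}t_{cc'}\ge-\alpha$ for every $c$, where $\alpha=O(\sqrt{\beta^3/d})\le1$. In particular $r_c\ge e^{-\alpha}$.

Let $S_c=1+\sum_{j=2}^ka_{cc_j}$. By symmetry among the negatives,
$$R_{cc'}=k\rho_c\rho_{c'}\,\mathbb E\frac{a_{cc'}}{S_c+a_{cc'}}.\tag{12}$$
Here $a_{cc'}=a_*e^{t_{cc'}}\le1\le S_c$. Whenever $a_*e^t\le S$,
$$\frac{te^t}{S+a_*e^t}=\frac1{S+a_*}\Big(t+\frac{S\,t(e^t-1)}{S+a_*e^t}\Big)\ge\frac{t+te^t}{2(S+a_*)}.$$
Lemma A.2 says that $\sum R_{cc'}t_{cc'}\le0$. Put $H_c=\mathbb E(S_c+a_*)^{-1}$. Convexity of $r\log r$ then gives $\sum_cH_cr_c\log r_c\le\alpha\sum_cH_c$. Since $r_c\ge e^{-\alpha}$,
$$\sum_cH_c\,r_c\log_+r_c\le2\alpha\sum_cH_c.\tag{13}$$

We have $S_c\ge1$ and $\mathrm{Var}\,S_c\le\mathbb ES_c$. Jensen's and Chebyshev's inequalities give $\frac12\le H_c\,\mathbb ES_c\le6$. Also $\mathbb ES_c=1+\frac{k-1}C(1+\lambda r_c)$. Let $S_*$ be the value of this expression at $r_c=1$. Then $\mathbb ES_c\ge S_*/e$ always, and $\mathbb ES_c\le S_*\frac{1+\lambda r_c}{1+\lambda}$ when $r_c\ge1$. So (13) becomes
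$$\operatorname*{avg}_c\frac{r_c\log_+r_c}{1+\lambda r_c}\lesssim\frac\alpha{1+\lambda},$$
in which $k$ no longer appears.

Take $\omega_c=u_c$. Since $\log(1+\lambda r)$ is convex in $\log r$,
$$L_{\rm sup}(f)\le\operatorname*{avg}_c\log(1+\lambda r_c)\le\log(1+\lambda)+\operatorname*{avg}_c\frac{\lambda r_c\log_+r_c}{1+\lambda r_c}\le(1+O(\alpha))\log(1+\lambda).$$
Finally, $\log(1+\lambda)\le e^{\beta b+\beta/(C-1)}L^\star_{\rm sup}=(1+O(\beta^2/d))L^\star_{\rm sup}$. ∎

### A.5 Proof of Theorem 3.2

**The weight on other classes is small.** Since $b\le1/8$, Lemma A.2 with equal weights gives
$$Q\le10\,\mathbb E\sum_{j\notin I}p_j\mathbf 1\{Z_j<1/4\}.$$
Let $Z_I=\operatorname{avg}_{i\in I}Z_i$. If $Z_j<1/4$ and $Z_I\ge3/4$, then $p_j\le e^{-\beta/2}/|I|$. If $Z_I<3/4$, then $1\le4(1-Z_I)$.

We have $\mathbb E[(k+1)/|I|\mid c]\le1/\rho_c$, and $1-Z_I$ has mean $s_c$ given the classes. So (4) gives $Q\lesssim Ce^{-\beta/2}+M_{\rm out}+J$. By (9) and (4), $\bar Q\lesssim Ce^{-\beta/2}$.

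For an anchor in class $c$, if $U'$ negatives lie in class $c'\ne c$, then $\bar q\ge\min\{1,a_{cc'}\}\,U'/(k+1)$. Hence $\bar Q\ge\frac12\rho_{\min}^2\min\{1,a_{cc'}\}$. The assumption on $\beta$ now yields $a_{cc'}\le\rho_{\min}$ for all $c\ne c'$.

**Collapse.** Formula (12) holds for every $f$ and $\rho$. Counting only collisions gives $\mathbb ES_c^{-1}\le\min\{1,1/(k\rho_c)\}$. Also $\mathbb ES_c+a_{cc'}\le2(1+k\rho_c)$. With $\kappa_c=\min\{1,k\rho_c\}$, it follows that
$$\tfrac14\rho_{c'}\kappa_ca_{cc'}\le R_{cc'}\le\rho_{c'}\kappa_ca_{cc'}.\tag{14}$$
As $\rho_c$ grows, $\kappa_c$ does not decrease and $\kappa_c/\rho_c$ does not increase. So $\rho_{c'}\kappa_c\le\Lambda\rho_c\kappa_{c'}$.

If $s_{c'}>s_c$, then $a_{cc'}\le a_{c'c}$, and hence $R_{cc'}\le4\Lambda R_{c'c}$. Thus $M_{\rm in}\le5\Lambda M_{\rm out}$, and Lemma A.4 forces $M_{\rm out}=0$.

**Separation.** Put $t_{cc'}=\beta(u_c\cdot u_{c'}-b)$. Lemma A.2, the inequality $t\ge1-e^{-t}$ and (14) give
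$$\sum R_{cc'}\le\sum R_{cc'}e^{-t_{cc'}}\le Ce^{\beta(b-1)}\le2Ce^{-\beta}.$$
Each term on the left is at least $\frac14\rho_{\min}^2a_{cc'}$. So $e^{\beta u_c\cdot u_{c'}}\le8\rho_{\min}^{-3}\le\rho_{\min}^{-6}$. Lemma A.5 gives the last claim. ∎

### A.6 Proof of Theorem 3.3

**(a)** Let $G$ be a standard Gaussian matrix. Take $\xi_x=P_xGg_x/\sqrt{d-1}$ and $\eta=-f/2$. With $Z^g_i=g_x\cdot g_{y_i}$, direct computation gives
$$D_i=Z^g_i-Z_i-\frac{Z^g_i(1-Z_i^2)}{d-1},\qquad\mathbb E_\xi T_i^2=\frac{2(1-Z_i^2)(1-Z^g_iZ_i)}{d-1}\le\frac{5}{2(d-1)}.$$
Since $2\beta+5\beta^2\le7\beta^2$,
$$\mathcal E\le\mathbb E\sum_jp_j\big[\beta(Z^g_j-Z^g_0)+\gamma-\beta(Z_j-Z_0)\big].$$
Apply Lemma A.1 and (1), with $Z'_0=Z^g_0$ and $Z'_j=Z^g_j+\gamma/\beta$. This proves the first inequality. The second follows from $1+e^\gamma u\le e^\gamma(1+u)$ and $1+e^\gamma u\le(1+u)^{e^\gamma}$.

We record a version for arbitrary $f$. Replace $g$ in the test by any $h$ with $\sup|h-g|\le\zeta\le1$, and take $\eta=-|h|^2f/2$. This changes $D_i$ by $O(\zeta)$ and $\mathbb E_\xi(T_j-T_0)^2$ by $O(\zeta/d)$. For $V=Gh/\sqrt{d-1}$, the term $(f\cdot V)PV$ in (2) has mean zero. So
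$$\tfrac12\,\mathbb E_G\,\partial_t^2L(N(f+tV))\big|_{t=0}\le L(g)+\gamma+K(\beta+\gamma)\zeta-L(f).\tag{15}$$

**(b)** Let $n=1000d$ and $\tau=\beta/\sqrt n$. Draw $x$ uniformly from $\{\pm1/\sqrt n\}^n$. Draw $y_0$ from the $2n$ signed basis vectors with probability proportional to $e^{\beta x\cdot y_0}$. Its marginal is uniform, and the negatives are independent draws from that marginal. Let $g$ be the identity.

Shuffle the $k+1$ candidates. The posterior of the positive's position is the softmax $p^g$, so $L(f)-L(g)=\mathbb E\,\mathrm{KL}(p^g\|p^f)$. Now reveal a pair consisting of the positive and a uniformly chosen negative. By the chain rule, the expected divergence is at least its value for $k=1$. So assume $k=1$.

Fix $n/2$ pairs $(y,y')$ of candidates that together use each coordinate once. By Sauer's lemma, the indicators of $f_x\cdot(f_y-f_{y'})>0$ form at most $(500e)^d$ patterns as $x$ varies.

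Say that a pattern *errs* on a pair if it selects the candidate with strictly smaller inner product with $x$. For uniform $x$, a fixed pattern errs on each pair independently with probability $1/4$. By Hoeffding's inequality, it errs on at most an eighth of the pairs with probability at most $e^{-n/64}$. Since $(500e)^de^{-n/64}\le1/2$, the pattern of $f$ errs on an expected fraction of at least $1/16$.

Average over the choice of pairs. A uniform triple $(x,y,y')$ is then an error with probability at least $(1-1/n)/16$. On an error, the density of the shuffled triple with respect to the uniform law is $(e^\tau+e^{-\tau})/(2\cosh\tau)=1$. There $p^g$ gives probability $(1+\tanh\tau)/2$ to a candidate to which $p^f$ gives at most $1/2$. Pinsker's inequality yields $L(f)-L(g)\ge\tanh^2(\tau)/64$. ∎

## B Proof of Theorem 4.2

Fix a phase and write $\Psi(W)=L(N(f+W\Phi))$. Matrix norms are Frobenius norms. Call the phase *bad* if $L(f)>\mathrm{OPT}_R+\gamma+\varepsilon$.

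In a bad phase, apply (15) with $h=B\Phi$. Since $\mathbb E\|GB\|^2\le dR^2$, the Hessian $\nabla^2\Psi(0)$ has a unit eigenvector $v$ with eigenvalue $-\lambda'\le-\lambda$, where $\lambda=\varepsilon/R^2$.

The first three derivatives of log-sum-exp are cumulants, so they are $O(1)$ in the sup norm of the directions, for every $k$. Hence, on $\|W\|\le1/2$, the loss of one tuple has its first three derivatives bounded by $H=K\beta^3$. All losses lie within $2\beta$ of $\log(k+1)$.

**Parameters.** Put $n=dm$ and
$$\eta=\frac1{4H},\qquad T=\Big\lceil\frac{2^{20}nH^2}{\lambda^2\delta}\Big\rceil,\qquad\theta^2=\frac\delta{2^{10}T},\qquad r=\frac{\lambda\theta}{4H\sqrt n}.$$
Start with $\|W_0\|=\theta r$ and use step size $\eta$. Stop at the first time $\tau$ with $\|W_\tau\|>r$ or $\tau=T$. All iterates have norm at most $1/2$.

Call the phase *accurate* if all its gradient estimates have error at most $r^2/(2T)$. By Chebyshev's inequality, a polynomial batch size makes this fail with probability at most $H\theta^2r^2/(4\beta)\le1/32$.

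**Descent.** In an accurate phase, smoothness gives
$$\Psi(W_0)\le\Psi(0)+\tfrac\eta2\|\nabla\Psi(W_0)\|^2+3H\theta^2r^2,$$
$$\Psi(W_{t+1})\le\Psi(W_t)-\tfrac\eta2\|\nabla\Psi(W_t)\|^2-H\|W_{t+1}-W_t\|^2+\frac{r^4}{4T^2}.$$
Summing and using Cauchy–Schwarz,
$$\Psi(W_\tau)-\Psi(0)\le4H\theta^2r^2-\frac HT\|W_\tau-W_0\|^2.\tag{16}$$

**Escape.** In a bad phase, set $z_t=\langle v,W_t\rangle-\langle v,\nabla\Psi(0)\rangle/\lambda'$. By symmetry and the Paley–Zygmund inequality, $|z_0|\ge\theta r/(2\sqrt n)=2Hr^2/\lambda$ with probability at least $3/32$. With probability at least $1/16$, this holds and the phase is accurate.

On that event, Taylor's theorem gives $|z_{t+1}-(1+\eta\lambda')z_t|\le\eta Hr^2$ for $t<\tau$. By induction, $|z_{t+1}|\ge(1+\eta\lambda/2)|z_t|$. If $\|W_\tau\|\le r$, then $\tau=T$ and
$$|z_T|-|z_0|\ge\tfrac12T\eta\lambda|z_0|\ge2r.$$
This contradicts $\|W_T-W_0\|<2r$. Hence $\|W_\tau-W_0\|\ge r/2$.

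**Conclusion.** An inaccurate phase changes the loss by at most $4\beta$. So by (16), the conditional expected change of $L$ in one phase is at most
$$\frac{Hr^2}{64T}\Big(\frac{5\delta}{16}-\mathbf 1\{\text{bad}\}\Big).$$
Run $\lceil512\beta T/(\delta Hr^2)\rceil$ phases. The total decrease of $L$ is at most $4\beta$, so the expected fraction of bad phases is at most $5\delta/16+\delta/2\le\delta$. All parameters are polynomial, and none depends on $k$. ∎
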